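# Robustness and Label Leakage in Learning with Domain Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are often deployed on domains for which only meta-data is available. D³G (Yao et al., 2024) predicts on such a domain by averaging domain-specific heads according to domain relations. It trains the heads and relations together through a consistency loss of weight $\lambda$, but its existing analysis assumes accurate relations and omits this loss. We analyze the joint objective for linear heads with squared loss and a shared design, assuming nothing about the quality of the relations. The loss has two opposite effects. First, it makes every relation robust: misspecification is amplified by a factor of at most $(1+\sqrt{1+1/\lambda})/2$, and this constant is exact. As a consequence, the domination condition disappears from Stone's consistency theorem. Second, when relations are learned, the heads leak the labels that the loss is meant to hold out. We show that the worst-case cost of this leak is $\exp(-\Theta(1/\lambda))$. Joint training on $N$ domains can therefore be inconsistent at every fixed $\lambda\in(0,1/2]$, and the threshold for polynomial rates is $\lambda\asymp1/\log N$.

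## 1 Introduction

A predictor trained on some proteins or regions is often needed on others. Meta-data, such as interaction networks or coordinates, suggests which training domains resemble the new one. These suggestions can be wrong in a damaging way. If a few atypical domains are related to many others, an average over related domains spreads their errors everywhere.

D³G (Yao et al., 2024) keeps one head per training domain and averages the heads with relation weights. A consistency loss asks each training domain to be predicted well by the heads of the *other* domains, and the same loss is used to learn the relations. The accompanying theory assumes that the relations are given and accurate and that each head is already well learned. The authors list these assumptions, and meta-data of poor quality, as limitations. This leaves open what their objective achieves when relations are unreliable or learned.

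We answer both questions for linear heads. For a fixed relation, any $\lambda>0$ gives an oracle inequality on unseen domains with an exact leading constant, whereas at $\lambda=0$ no finite constant is possible. At the published value $\lambda=1/2$, an arbitrarily misleading relation costs at most $1.87$ times the excess risk of the best shared head, up to a variance term.

For learned relations, the consistency loss is not a true leave-one-out loss, because the other heads are trained on the held-out labels. We identify this leak with a matrix trace and bound it for every relation. This yields an oracle inequality for the joint minimizer with an extra term $e^{-c/\lambda}$. A hierarchy of increasingly rare domains shows that such a term is unavoidable.

## 2 Preliminaries

**Domains and Heads.** Domain $i$ has meta-data $m_i$ in an arbitrary measurable space. We freeze the feature extractor and use linear heads with squared loss. The domains share a feature Gram matrix, as when all proteins are assayed against one panel of molecules. After whitening, the empirical loss of a head $h$ on domain $i$ is $\|h-y_i\|^2$ plus a constant, where $y_i$ is that domain's least-squares head. We take heads to be scalar; Appendix B covers vector heads.

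The pairs $(m_i,y_i)$, $i=0,\dots,N$, are i.i.d., with $N\ge2$, and domain $0$ is unseen. We write $\mu(m)=\mathbb E[y\mid m]$ and assume $|\mu|\le1$ and $\operatorname{Var}(y\mid m)\le\sigma^2\le1$. In matrix expressions, a function stands for its vector of values on the sampled domains. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

**Domain Relations.** A relation is any measurable function $a(m,m')\ge0$. With $0/0=0$, it defines test weights and leave-one-out weights on the training domains $1,\dots,N$:
$$
w_j(m)=\frac{a(m,m_j)}{\sum_l a(m,m_l)},\qquad
W_{ij}=\frac{a(m_i,m_j)\mathbf 1\{j\ne i\}}{\sum_{l\ne i}a(m_i,m_l)}.
$$
Thus $W$ is nonnegative, has zero diagonal, and has row sums at most one. Its column sums are unrestricted, and a domain with a large column sum is called a *hub*. The effective number $k$ of related domains is defined by $1/k=\mathbb E\|w(m_0)\|^2$.

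## 3 Training Heads and Relations with the Consistency Loss

In this setting the D³G objective is
$$
\mathcal L(h,a)=\|h-y\|^2+\lambda\|Wh-y\|^2,\qquad h\in\mathbb R^N. \tag{1}
$$
The prediction $\hat f(m)$ is $w(m)^\top h$, clipped to $[-1,1]$. Its excess risk on an unseen domain is $R=\mathbb E(\hat f(m_0)-\mu(m_0))^2$.

### 3.1 Building the Heads

For a fixed relation, (1) is a ridge problem in $h-y$. Put
$$
B=(I+\lambda WW^\top)^{-1},\qquad A=B^{1/2}(I-W).
$$
The minimizer $h$ satisfies
$$
h-y=\lambda W^\top B(I-W)y,\qquad y-Wh=B(I-W)y,\qquad \mathcal L(h,a)=\lambda\|Ay\|^2. \tag{2}
$$
At $\lambda=0$ we have $h=y$, which we call *plain averaging*.

### 3.2 Scoring the Relations

By (2), joint training selects the relation with the smallest $\|Ay\|^2$. Let $s_j$ be the singular values of $W$, and let $D=\sum_j s_j^2/(1+\lambda s_j^2)\le\|W\|_F^2$. Since $\operatorname{tr}B=N-\lambda D$ and $\operatorname{tr}(W^\top BW)=D$, the expected score on unit-variance noise is
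$$
\|A\|_F^2=N+\pi,\qquad \pi=(1-\lambda)D-2\operatorname{tr}(BW). \tag{3}
$$
The term $(1-\lambda)D$ penalizes complex relations. We call $\operatorname{tr}(BW)$ the *leak*. It vanishes at $\lambda=0$, but for $\lambda>0$ it can turn the penalty into a reward.

## 4 Theoretical Analysis

We begin with a fixed relation. For a square-integrable head assignment $g$, define
$$
\operatorname{osc}(g)^2=\mathbb E\Big(g(m_0)-\sum_jw_j(m_0)g(m_j)\Big)^2,\qquad
\Gamma_\lambda=\frac{1+\sqrt{1+1/\lambda}}2 .
$$

**Theorem 4.1.** *For all $\lambda>0$ and $\eta\in(0,1]$ there is a constant $C(\lambda,\eta)$ such that, for every $N$, distribution, relation and $g$,*
$$
R\le(1+\eta)\big(\Gamma_\lambda\|\mu-g\|_{L^2}+\operatorname{osc}(g)\big)^2+\frac{C(\lambda,\eta)}k .
$$

The relation therefore needs to suit only some approximation $g$ of the true heads. Domains of total probability $\varepsilon$ that deviate from a bounded $g$ cost $O(\varepsilon)$, even if they are hubs.

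Taking $g=\mu$ recovers the bias of plain averaging. If the test domain always has a related training domain, a constant $g$ has $\operatorname{osc}(g)=0$. This gives the comparison with the best shared head, where $\Gamma_{1/2}^2=1+\sqrt3/2<1.87$. The proof is in Appendix A.2.

The next result, read with $g=0$, shows that the constant is exact.

**Proposition 4.2.** *Let $\lambda\ge0$ and $0<\gamma<\Gamma_\lambda$, where $\Gamma_0=\infty$. There are a noiseless distribution and symmetric relations $a_N$ with $k\to\infty$ and $\lim_N R>\gamma^2\|\mu\|_{L^2}^2$.*

Stone (1977) showed that local averaging is universally consistent exactly when the weights are local, individually negligible, and *dominated*: $\mathbb E\sum_jw_j(m_0)f(m_j)\le C\,\mathbb Ef(m_0)$ for all $f\ge0$. Domination is the condition that usually requires finite-dimensional geometry. The consistency loss removes it.

**Corollary 4.3.** *Fix $\lambda>0$ and let the meta-data lie in a separable metric space with metric $\rho$. Suppose that the relations $a_N$ satisfy*
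$$
\mathbb E\sum_jw_j(m_0)\mathbf 1\{\rho(m_j,m_0)\le t\}\to1\ \text{ for all }t>0,\qquad \mathbb E\max_jw_j(m_0)\to0 .
$$
*Then $R\to0$. The relation $a_N=N^{-\min(\rho,1)/2}$ meets both conditions for every distribution. At $\lambda=0$ the two conditions do not suffice, even on $[0,1]$.*

These two statements are proved in Appendices A.3 and A.4.

We now turn to learned relations. Assume $y_i=\mu(m_i)+\sigma\xi_i$, where the $\xi_i$ are standard normal and independent of the meta-data. Let $(\hat h,\hat a)$ minimize (1) over all heads and a finite family $\mathcal A$ of relations, which may be exponentially large. Define
$$
R_{\rm in}=\frac{\|W_{\hat a}\hat h-\mu\|^2}N,\qquad
Q(a)=\frac1N\min_{g\in\mathbb R^N}\Big\{\|\mu-Wg\|^2+\frac{\|\mu-g\|^2}\lambda\Big\}+\frac{\sigma^2D}N .
$$
Choosing $g=\mu$ shows that $Q(a)$ is at most the conditional risk $\mathbb E_\xi\|Wy-\mu\|^2/N$ of plain averaging.

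**Theorem 4.4.** *There are absolute constants $c,C>0$ such that, for all $\lambda\in(0,1/2]$, all $\mathcal A$ and all values of the training meta-data,*
$$
\mathbb E_\xi R_{\rm in}\le C\Big(\min_{a\in\mathcal A}Q(a)+\frac{\sigma^2\log(2|\mathcal A|)}{\lambda N}+\sigma^2e^{-c/\lambda}\Big). \tag{4}
$$
*On an unseen domain,*
$$
R\le C\Big(\min_{a\in\mathcal A}\mathbb EQ(a)+\frac{\log(N|\mathcal A|)}{\lambda N}+e^{-c/\lambda}\Big)^{1/5}. \tag{5}
$$
*The exponential terms can be dropped if every candidate matrix $W$ is symmetric, or if $2\lambda\sigma^2\operatorname{tr}(BW)$ is added to (1).*

Without one of these modifications the exponential term is necessary, even when all domains have the same true head.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $\lambda\in(0,1/2]$, $\sigma\in(0,1]$ and $N\ge e^{C/\lambda}$. Let the meta-data be uniform on $[0,1]$ and let $\mu\equiv0$. There is a symmetric relation $a$ such that joint training over $\mathcal A=\{1,a\}$ gives*
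$$
\min\{R,\ \mathbb ER_{\rm in}\}\ge\sigma^2e^{-C/\lambda},
$$
*although the constant relation has $Q(1)\le2\sigma^2/N$.*

Together the theorems locate two thresholds. Suppose, for instance, that $\log|\mathcal A|\le\sqrt N$ and $N^{-1/4}\le\lambda\le1/2$.

- Joint training always inherits consistency from the best plain average if and only if $\lambda\to0$.
- It always retains a polynomial rate, possibly with a smaller exponent, if and only if $\lambda=O(1/\log N)$.

At $\lambda=c/\log N$ the leak term in (4) is $\sigma^2/N$, and misspecification costs only a factor $O(\log N)$. The proofs are in Appendices A.5 and A.6.

## 5 Illustrative Toy Task

Both lower bounds partition the meta-data into *levels*. The relation depends only on the levels and is zero within a level. Let $n_\ell$ count the training domains at level $\ell$, and let $\tilde P_{\ell j}$ be the total weight that a level-$\ell$ row puts on level $j$. Then
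$$
W=\Phi\bar W\Phi^\top,\qquad \bar W_{\ell j}=\tilde P_{\ell j}\sqrt{n_\ell/n_j}, \tag{6}
$$
where the columns of $\Phi$ are the normalized indicators of the occupied levels. A test domain receives the same weights as a training domain of its level.

To create a leak, take $K$ levels of rapidly decreasing size. Let level $\ell$ put weight $(d-1)2^{-d}$ on level $\ell+d$. These weights sum to one over $d\ge1$, and the same formula equals $-1$ at $d=0$. Hence, apart from the last row and column, $\tilde P-I$ agrees on and above the diagonal with the rank-two matrix
$$
L_{\ell j}=(j-\ell-1)2^{\ell-j}. \tag{7}
$$
Below the diagonal, the factors $\sqrt{n_\ell/n_j}$ suppress the discrepancy. So $\bar W$ has zero diagonal, yet it is close to *the identity plus a matrix of rank four*.

The heads cancel the low-rank part at a cost of about $4/\lambda$ in (3). Each level then predicts its own noise, for a gain of about $K$. The gain wins once $K\gtrsim1/\lambda$, which requires $e^{O(1/\lambda)}$ domains. Theorem 4.4 shows that no relation can achieve this with substantially fewer.

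## 6 Related Work

**Local Averaging.** Nearest neighbor rules can be inconsistent in infinite dimension (Cérou and Guyader, 2006). Györfi et al. (2026) study how Stone's domination condition can be weakened for such rules under additional moment conditions. Universally consistent prototype rules on separable metric spaces are already known (Hanneke et al., 2021; Györfi and Weiss, 2021). Theorem 4.1 differs in that it repairs an arbitrary given relation, at finite sample size and with an exact constant.

Hubs were studied by Radovanović et al. (2010). Adjusting the data before smoothing is known as data sharpening (Choi et al., 2000). Our exchangeability argument is in the spirit of Mourtada and Rosasco (2022), with the added difficulty that a new domain changes the features of all the others.

**Learning Relations.** Oracle inequalities for selecting a smoother usually rely on cross-validation or an explicit penalty (Li, 1987; Arlot and Bach, 2009; Conn and Li, 2017). Our concentration step follows that literature. The new ingredient is the analysis of the implicit penalty (3). The block-deletion step resembles the holdout comparisons of Devroye and Wagner (1979), and the partition in Lemma A.2 is an elementary form of matrix paving (see Berman et al., 1988). Jeffares et al. (2023) describe a related collusion effect in jointly trained ensembles. We know of no earlier guarantee or lower bound for the joint minimizer of (1).

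## 7 Conclusion

The consistency loss protects against unreliable relations, with exact constant $\Gamma_\lambda$. It also lets learned relations exploit held-out labels, at a worst-case cost of $\exp(-\Theta(1/\lambda))$. A weight of order $1/\log N$ keeps both effects under control. A single trace correction removes the leak at the published weight.

## A Detailed Proofs

### A.1 Matrix Bounds

By (2), $Wh=Sy$ and $h-y=\Psi y$, where
$$
S=(I-B)+BW,\qquad \Psi=\lambda W^\top B-\lambda W^\top BW .
$$

**Lemma A.1.** *For every real square $W$ and every $\lambda>0$,*
$$
\|B(I-W)\|\le\Gamma_\lambda,\quad \|A\|^2\le1+\tfrac1\lambda,\quad \|BW\|\le\tfrac1{2\sqrt\lambda},\quad \|W^\top BW\|\le\tfrac1\lambda,
$$
$$
\|I-B\|_F^2\le\lambda D,\qquad \|BW\|_F^2\le D,\qquad \|W^\top BW\|_F^2\le D/\lambda .
$$

*Proof.* For a unit vector $x$, put $p=\|Bx\|$ and $q=\|W^\top Bx\|$. Then $p^2+\lambda q^2=\langle Bx,x\rangle\le p$, that is, $(p-\frac12)^2+\lambda q^2\le\frac14$. By Cauchy–Schwarz, $\|(I-W^\top)Bx\|\le p+q\le\Gamma_\lambda$.

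The bound on $A$ follows by comparing the minimum in (2) with the value at $h=0$. The remaining bounds follow from the singular value decomposition of $W$. ∎

### A.2 Proof of Theorem 4.1

Here $C$ may depend on $\lambda$. Put $\beta=\Gamma_\lambda\|\mu-g\|_{L^2}+\operatorname{osc}(g)$.

**Step 1: include the test domain.** Let $V$ be the leave-one-out matrix of all $N+1$ domains, and let $h^*$ be the corresponding minimizer. In this step $B,S,\Psi$ are formed from $V$. Write
$$
\zeta=y-\mu,\qquad e=Vh^*-\mu,\qquad \delta=h^*-y,\qquad r=y-Vh^*=\zeta-e .
$$
Then $e=-B(I-V)\mu+S\zeta$ and $\delta=\Psi\mu+\Psi\zeta$. Lemma A.1 gives
$$
\|B(I-V)\mu\|\le\Gamma_\lambda\|\mu-g\|+\|(I-V)g\|,\qquad
\|\Psi\mu\|\le C\big(\|\mu-g\|+\|(I-V)g\|\big),
$$
and also $\|S\|_F+\|\Psi\|_F\le C\|V\|_F$.

Given the meta-data, the coordinates of $\zeta$ are independent and centered. By exchangeability, $\mathbb E\|V\|_F^2=(N+1)/k$ and $\mathbb E\|(I-V)g\|^2=(N+1)\operatorname{osc}(g)^2$. Minkowski's inequality and exchangeability now give
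$$
\mathbb Ee_0^2\le\beta^2+C/k,\qquad \mathbb E\delta_0^2\le C(\beta^2+1/k). \tag{8}
$$

**Step 2: remove the test domain.** Let primes denote restriction to $1,\dots,N$. Put $w=w(m_0)$ and $v_i=V_{i0}$. For $i,j\ge1$ we have $V_{0j}=w_j$ and $V_{ij}=(1-v_i)W_{ij}$.

The two stationarity conditions are $h^*-y=\lambda V^\top r$ and $(I+\lambda W^\top W)h=y'+\lambda W^\top y'$. Together they give
$$
(I+\lambda W^\top W)(h-h^{*\prime})=\lambda W^\top u-\lambda r_0w,\qquad
u_i=y_i-(Wh^{*\prime})_i-(1-v_i)r_i .
$$
Hence $\Delta=w^\top(h-h^{*\prime})$ satisfies $|\Delta|\le C\|w\|(\|u\|+|r_0|)$.

The event $\|v\|\le1/2$ depends only on the meta-data. It fails with probability at most $4/k$, because $\mathbb E\|v\|^2=1/k$. On this event, the identity $r_i=y_i-(1-v_i)(Wh^{*\prime})_i-v_ih_0^*$ gives
$$
u_i=\frac{v_i}{1-v_i}\big((2-v_i)r_i-y_i+h_0^*\big).
$$
Therefore $|\Delta|\le C\|w\|(X+Z)$, where
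$$
X^2=y_0^2+\zeta_0^2+\sum_iv_i^2(y_i^2+\zeta_i^2),\qquad Z^2=\delta_0^2+e_0^2+\sum_iv_i^2e_i^2 .
$$
On the same event, $\mathbb E[X^2\mid\text{meta-data}]\le C$. By exchangeability,
$$
\mathbb E\sum_iv_i^2e_i^2=\frac1{N+1}\mathbb E\sum_{i,j}V_{ij}^2e_i^2\le\mathbb Ee_0^2 ,
$$
so (8) gives $\mathbb EZ^2\le C(\beta^2+1/k)$. Using $\min(4,x^2)\le2|x|$ for the $Z$ term, followed by Cauchy–Schwarz, we obtain
$$
\mathbb E\min(4,\Delta^2)\le C/k+C\,\mathbb E[\|w\|Z]\le C/k+C\beta/\sqrt k .
$$

Finally, $|\hat f(m_0)-\mu(m_0)|\le|e_0|+\min(2,|\Delta|)$. Thus
$$
R\le(1+\eta/2)(\beta^2+C/k)+(1+2/\eta)\big(C/k+C\beta/\sqrt k\big).
$$
The term involving $\beta/\sqrt k$ is at most $\eta\beta^2/2+C(\lambda,\eta)/k$, which completes the proof. ∎

### A.3 Proof of Proposition 4.2

Put $\theta=(1+s)/(1+\lambda s^2)$. If $\lambda>0$, choose $s=\sqrt{1+1/\lambda}-1$, so that $\theta=\Gamma_\lambda$. If $\lambda=0$, choose $s=\gamma$. In both cases $\theta>\gamma$.

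Take levels $1,\dots,K$ with probabilities $\nu_\ell\propto s^{-2\ell}$. Set $a_N(\ell,\ell+1)=a_N(\ell+1,\ell)=N^\ell$, and let all other relations be zero. Let $x_\ell=(-1)^\ell$ and $y=\mu(\ell)=tx_\ell/\sqrt{\nu_\ell}$, so that $\|\mu\|_{L^2}^2=t^2K$.

As $N\to\infty$, we have $k\to\infty$. The matrix in (6) converges almost surely to a matrix $\bar W$ whose nonzero entries are $\bar W_{\ell,\ell+1}=s$ and $\bar W_{K,K-1}=1/s$. Let $\bar B=(I+\lambda\bar W\bar W^\top)^{-1}$. For small $t>0$, we have $|\mu|\le1$ and clipping is inactive in the limit. Bounded convergence gives $R\to t^2\|\bar B(I-\bar W)x\|^2$.

The vector $(I-\bar W)x-\theta(I+\lambda\bar W\bar W^\top)x$ vanishes outside its last three coordinates, which are bounded independently of $K$. Since $\|\bar B\|\le1$, we get $\|\bar B(I-\bar W)x\|=\theta\sqrt K+O(1)$. Taking $K$ large proves the claim. ∎

### A.4 Proof of Corollary 4.3

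For bounded Lipschitz $g$ and any $t>0$,
$$
\Big|g(m_0)-\sum_jw_jg(m_j)\Big|\le t\operatorname{Lip}(g)+2\|g\|_\infty\Big(1-\sum_jw_j\mathbf 1\{\rho(m_j,m_0)\le t\}\Big).
$$
Hence $\operatorname{osc}(g)\to0$. Also $1/k\le\mathbb E\max_jw_j\to0$. Such functions $g$ are dense in $L^2$, so Theorem 4.1 gives $R\to0$.

The stated relation has $\max_jw_j\le N^{-1/2}$. For $t\le1$, its weight outside the $t$-ball about $m_0$ is at most $N^{-t/4}$ divided by the fraction of training domains in the $t/2$-ball. By separability, that fraction almost surely has a positive limit. So both conditions hold.

For the last claim, take uniform meta-data on $[0,1]$. Let $y=\mathbf 1_O(m)$, where $O$ is open, dense and of measure $1/2$. Put
$$
a_N(m,m')=\mathbf 1\{|m-m'|\le t\}\,\chi(m)\chi(m'),
$$
where $\chi=1$ on $O$ and $\chi=1/N$ elsewhere. For fixed $t$, the largest weight tends to zero and the total weight on $O$ tends to one, in expectation. By a diagonal argument, the same holds for some sequence $t=t_N\to0$. Both conditions are then met, but plain averaging has $R\to1/2$. ∎

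### A.5 Proof of Theorem 4.4

From now on $c$ and $C$ are absolute constants. The main step is a bound on the leak.

**Lemma A.2.** *Let $W$ be nonnegative, with zero diagonal and row sums at most one. For $\lambda\in(0,1/2]$,*
$$
|\operatorname{tr}(BW)|\le D/8+CNe^{-c/\lambda}.
$$

*Proof.* Split the singular value decomposition as $W=L+F$, where $L$ contains the singular values with $\lambda s^2>1$. Then $q=\operatorname{rank}L\le2\lambda D$ and $\|F\|_F^2\le2D$.

The singular values of $BW-F$ are $s/(1+\lambda s^2)$ when $\lambda s^2>1$, and $\lambda s^3/(1+\lambda s^2)$ otherwise. Each is at most $\sqrt\lambda\,s^2/(1+\lambda s^2)$. Therefore
$$
|\operatorname{tr}(BW)-\operatorname{tr}F|\le\sqrt\lambda D. \tag{9}
$$

In any principal submatrix of $W$, at least half of the columns have sum at most $2$. Remove these indices as one block, and repeat on the remaining submatrix. After $K$ rounds we have blocks $I_1,\dots,I_K$ and a remainder $I_0$ with $|I_0|\le N2^{-K}$.

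Let the subscript $\ell$ denote the principal submatrix on $I_\ell$. For $\ell\ge1$, the row and column sums of $W_\ell$ are at most $1$ and $2$, so $\|W_\ell\|\le\sqrt2$. Let $\Pi_\ell$ be the orthogonal projection onto the range of $L_\ell$, which has dimension at most $q$. Since $\operatorname{tr}W_\ell=0$,
$$
|\operatorname{tr}F_\ell|=|\operatorname{tr}L_\ell|=|\operatorname{tr}\Pi_\ell(W_\ell-F_\ell)|\le\sqrt2\,q+\sqrt q\,\|F_\ell\|_F .
$$
For the remainder, $|\operatorname{tr}F_0|\le\sqrt{N2^{-K}}\,\|F_0\|_F$. Summing and applying Cauchy–Schwarz,
$$
|\operatorname{tr}F|\le\sqrt2\,Kq+\sqrt{2D\,(Kq+N2^{-K})}. \tag{10}
$$

Let $\kappa=10^{-4}$. If $\lambda\le\kappa$, take $K=\lfloor\kappa/\lambda\rfloor$, so that $Kq\le2\kappa D$. Then (9) and (10) give
$$
|\operatorname{tr}(BW)|\le(3\sqrt\kappa+2\sqrt2\,\kappa)D+\sqrt{2DN2^{-K}}\le D/8+16N2^{-\kappa/\lambda}.
$$
If $\lambda>\kappa$, the bound $|\operatorname{tr}(BW)|\le N/(2\sqrt\lambda)\le50N$ suffices. ∎

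**The penalty.** By (3) and Lemma A.2,
$$
D/4-CNe^{-c/\lambda}\le\pi\le2D+CNe^{-c/\lambda}. \tag{11}
$$
The trace correction replaces $\pi$ by $(1-\lambda)D$, which lies in $[D/4,2D]$.

If $W$ is symmetric, its eigenvalues $x$ lie in $[-1,1]$ and satisfy $\sum x=0$ and $\sum x^3=\operatorname{tr}W^3\ge0$. Using $\sum x=0$,
$$
\pi=\sum\frac{x^2(1-\lambda+2\lambda x)}{1+\lambda x^2}
=\sum x^3+\sum x^2(1-x)\,\frac{\lambda x^2+\lambda x+1-\lambda}{1+\lambda x^2}.
$$
The first expression is at most $2D$. The last fraction is at least $(1-5\lambda/4)/(1+\lambda)\ge1/4$, so $\pi\ge\frac14\sum x^2\ge D/4$.

In both special cases, therefore, (11) holds without the exponential terms.

**Proof of (4).** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013): for a fixed matrix $M$, with probability at least $1-2e^{-t}$,
$$
|\xi^\top M\xi-\operatorname{tr}M|\le C\big(\|M\|_F\sqrt t+\|M\|t\big).
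$$
Fix a relation and put $b=\|A\mu\|^2$. By (2), $NQ=b+\sigma^2D$. The matrix
$$
M=A^\top A-I=-(I-B)-BW-W^\top B+W^\top BW
$$
has trace $\pi$. By Lemma A.1, $\|M\|\le1/\lambda$ and $\|M\|_F\le4\sqrt{D/\lambda}$. Now expand the score:
$$
\|Ay\|^2-\sigma^2\|\xi\|^2=b+\sigma^2\pi+2\sigma\langle\xi,A^\top A\mu\rangle+\sigma^2(\xi^\top M\xi-\pi).
$$
With probability at least $1-4e^{-t}$, the absolute values of the last two terms sum to at most
$$
C\sigma\sqrt{bt/\lambda}+C\sigma^2\big(\sqrt{Dt/\lambda}+t/\lambda\big)\le NQ/8+C\sigma^2t/\lambda .
$$
Put $\Lambda=C\sigma^2(t/\lambda+Ne^{-c/\lambda})$. Then (11) gives
$$
NQ/8-\Lambda\le\|Ay\|^2-\sigma^2\|\xi\|^2\le3NQ+\Lambda. \tag{12}
$$
For the corrected objective, add $2\sigma^2\operatorname{tr}(BW)$ to the middle expression.

Next, $S\mu-\mu=-B^{1/2}A\mu$ and $\Psi\mu=\lambda W^\top B^{1/2}A\mu$ both have squared norm at most $b$. By Lemma A.1, $S$ and $\Psi$ have squared Frobenius norms at most $4D$ and squared operator norms at most $2/\lambda$. Apply Hanson–Wright to $S^\top S$ and $\Psi^\top\Psi$. With probability at least $1-4e^{-t}$,
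$$
\|Wh-\mu\|^2+\|h-y\|^2\le C(NQ+\sigma^2t/\lambda). \tag{13}
$$

Take $t=u+\log(2|\mathcal A|)$ and a union bound over $\mathcal A$. The term $\sigma^2\|\xi\|^2$ is common to all relations, so (12) gives $NQ(\hat a)\le24N\min_aQ(a)+16\Lambda$. Insert this into (13) and integrate over $u>0$. This proves (4), and the same bound for $\mathbb E_\xi\|\hat h-y\|^2/N$.

Inequality (5) follows from these two bounds and the next lemma.

**Lemma A.3.** *Let $(\hat h,\hat a)$ be any measurable function of the training domains with $\hat a\in\mathcal A$. Put $\delta=\hat h-y$ and*
$$
\varepsilon^5=\mathbb ER_{\rm in}+\frac{\mathbb E\|\delta\|^2+\log(N|\mathcal A|)}N .
$$
*Then $R\le C\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1/2$. With $\varphi(z)=\min(1,|z|)$, we have $R\le4\,\mathbb E\varphi(w(m_0)^\top\hat h-\mu(m_0))$.

Let $p=\lceil\varepsilon^2N\rceil\le2\varepsilon^2N$. Let $T$ be a uniformly random $p$-subset of the training indices, independent of the data, and set
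$$
U=\{j\in T:\ |\delta_j|>1\text{ or }|y_j|>1/\varepsilon\}.
$$
Since $\mathbb Ey_j^4\le C$, we have $\mathbb E|U|\le C\varepsilon^4p$. By Markov's inequality, with probability at least $1-C\varepsilon$,
$$
\|\delta\|^2\le\varepsilon^4N,\qquad |U|\le\varepsilon^3p. \tag{14}
$$
Let $f^-$ be the unclipped prediction that uses $\hat a$ and $\hat h$, but only the domains outside $T\setminus U$.

*Deletion changes little.* Let $w$ be either the test weights at $m=m_0$, or row $i\in T\setminus U$ of $W_{\hat a}$ at $m=m_i$. With $\omega=\sum_{j\in T\setminus U}w_j$,
$$
w^\top\hat h-\mu(m)=(1-\omega)\big(f^-(m)-\mu(m)\big)+\sum_{j\in T\setminus U}w_j\big(\hat h_j-\mu(m)\big).
$$
The last sum has absolute value at most $2\omega/\varepsilon$. Also $\varphi(z)-\omega\le\varphi((1-\omega)z)\le\varphi(z)$. Hence
$$
\big|\varphi(w^\top\hat h-\mu(m))-\varphi(f^-(m)-\mu(m))\big|\le\frac3\varepsilon\sum_{j\in T}w_j. \tag{15}
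$$
Because $T$ is independent of the data and $W_{ii}=0$, the right side has expectation at most $3p/(\varepsilon N)\le6\varepsilon$. This holds both at $m_0$ and on average over the rows $i\in T$.

*The deleted domains form a test set.* Fix $T$, a subset $U_0\subseteq T$ and a relation $a\in\mathcal A$. Condition on the domains outside $T\setminus U_0$, and let $w^-(m)$ be the weights on those domains. Consider the functions
$$
m\mapsto\varphi\big(w^-(m)^\top(y+z)-\mu(m)\big),\qquad \|z\|^2\le\varepsilon^4N .
$$
Let $\Xi$ be the supremum, over these functions $\psi$, of $\sum_{i\in T\setminus U_0}(\mathbb E_m\psi(m)-\psi(m_i))$.

We have $\|w^-\|\le1$, and $\varphi$ is $1$-Lipschitz. Symmetrization, contraction and the Rademacher bound for a Euclidean ball (Shalev-Shwartz and Ben-David, 2014, Chapter 26) therefore give $\mathbb E\Xi\le2\sqrt{p\varepsilon^4N}\le2\varepsilon p$. By the bounded differences inequality, $\Xi\le2\varepsilon p+\sqrt{pt}$ with probability at least $1-e^{-t}$.

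There are at most $|\mathcal A|(e/\varepsilon^3)^{\varepsilon^3p}\le e^{C\varepsilon^2p}$ pairs $(U_0,a)$ with $|U_0|\le\varepsilon^3p$. Moreover $\log(1/\varepsilon)\le\log N\le\varepsilon^2p$. So with probability at least $1-\varepsilon$, all these pairs satisfy $\Xi\le C\varepsilon p$. When (14) also holds, $|T\setminus U|\ge p/2$, and hence
$$
\mathbb E_{m_0}\varphi\big(f^-(m_0)-\mu(m_0)\big)\le\frac2p\sum_{i\in T\setminus U}\varphi\big(f^-(m_i)-\mu(m_i)\big)+C\varepsilon .
$$
Apply (15) to both sides and take expectations. The exceptional events contribute at most $C\varepsilon$, so $R\le8\sqrt{\mathbb ER_{\rm in}}+C\varepsilon\le C\varepsilon$. ∎

### A.6 Proof of Theorem 4.5

**Construction.** Let $K=\lceil64/\lambda\rceil$, and let $\nu_\ell\propto2^{-12\ell}$ be probabilities on $\{1,\dots,K\}$. Put $G=\lfloor\lambda N\nu_K/4000\rfloor$. Divide $[0,1]$ into $G$ groups of $K$ intervals, where level $\ell$ of each group has length $\nu_\ell/G$.

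For $\ell<K$, define probability vectors using (7):
$$
P_{\ell j}=0\ \ (j\le\ell),\qquad P_{\ell j}=L_{\ell j}\ \ (\ell<j<K),\qquad P_{\ell K}=1-\sum_{j<K}P_{\ell j}.
$$
Within each group, set $a(\ell,j)=a(j,\ell)=\tau^\ell P_{\ell j}/\nu_j$ for $\ell<j$, where $\tau$ is chosen large below. All other relations are zero.

For a given group, let $\beta_\ell=n_\ell G/(N\nu_\ell)$. Call the group *good* if every $\beta_\ell$ lies in $[0.9,1.1]$. By Chebyshev's inequality, a group is bad with probability at most $\sum_\ell100G/(N\nu_\ell)\le\lambda/20$. So with probability at least $1/2$, at most $\lambda G/10$ groups are bad. Condition on such meta-data.

**The score of a good group.** Bars denote the $K\times K$ matrices of one group, as in (6). Put $\alpha_\ell=\sum_jP_{\ell j}\beta_j\in[0.9,1.1]$. As $\tau\to\infty$, uniformly over good groups,
$$
\bar W_{\ell j}\to\frac{\sqrt{\beta_\ell\beta_j}}{\alpha_\ell}\,2^{6(j-\ell)}P_{\ell j}\qquad(\ell<K).
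$$
For $\ell,j<K$, the matrix $P-L$ is $0$ above the diagonal, $1$ on it, and $(d+1)2^d$ at $d$ places below it. Scaling rows and columns preserves the rank of $L$, and the last row and column add at most two to the rank. Hence
$$
\bar W=I+F+L',\qquad \operatorname{rank}L'\le4,
$$
where $F$ is supported on $\ell,j<K$.

In the limit, $F$ is lower triangular. Its diagonal entries have absolute value at most $2/9$, and its entries $d$ places below the diagonal are at most $\frac{11}9(d+1)2^{-5d}$. Each row thus has squared norm below $0.06$. Fix $\tau$ large enough that $\|F\|_F^2\le K/16$.

Let $\Pi$ be the orthogonal projection onto the row space of $L'$. Apply (2) column by column, with the columns of $I-\Pi$ as trial heads. This gives
$$
\|\bar A\|_F^2\le\frac{\|\Pi\|_F^2}\lambda+\|F(I-\Pi)-\Pi\|_F^2\le\frac4\lambda+\frac K{16}+4\le\frac K4. \tag{16}
$$

**The relation $a$ is selected.** For this relation, $M=A^\top A-I$ is block diagonal over groups. Each block has rank at most $K$ and norm at most $1/\lambda$. By (16),
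$$
\operatorname{tr}M\le-\tfrac34K\cdot0.95G+\tfrac K\lambda\cdot\tfrac{\lambda G}{10}\le-\tfrac{GK}2,\qquad
\operatorname{Var}(\xi^\top M\xi)\le\frac{2GK}{\lambda^2}.
$$
For the constant relation, the corresponding matrix $M_1$ has eigenvalue $-1$ on constant vectors. Its other eigenvalues equal $(1+x)^2/(1+\lambda x^2)-1\ge0$, where $x=1/(N-1)$. Hence $\xi^\top M_1\xi\ge-(\sum_i\xi_i)^2/N$.

Compare both quadratic forms with $-GK/4$. Chebyshev's and Markov's inequalities show that $a$ is selected except with probability at most $33/(\lambda^2GK)$.

**The relation $a$ predicts badly.** On a good group, $\|I-\bar S\|_F\le\|\bar A\|_F\le\sqrt K/2$, so $\|\bar S\|_F^2\ge K/4$. For the heads trained with $a$, let
$$
Z=\sum_{i\text{ in good groups}}\min\{1,(Wh)_i^2\}.
$$
Each $(Wh)_i$ in this sum is a centered normal variable with variance at most $\sigma^2\|S\|^2/n_\ell\le1$. Truncation therefore keeps at least half of its second moment, and $\mathbb E_\xi Z\ge\sigma^2GK/10$. We also have
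$$
(\mathbb E_\xi Z^2)^{1/2}\le\sqrt3\,\sigma^2\|S\|_F^2\le4\sigma^2GK/\lambda .
$$
Since $\nu_K\ge2^{-12K}$, the assumption $N\ge e^{C/\lambda}$ with $C$ large ensures $GK\ge10^6\lambda^{-4}$. Cauchy–Schwarz then gives
$$
\mathbb E_\xi\big[Z\,\mathbf 1\{\hat a=a\}\big]\ge\sigma^2GK/20 .
$$

When $\hat a=a$, we have $R_{\rm in}\ge Z/N$. Moreover, each level of a good group has probability at least $n_\ell/(1.1N)$, and its test domains receive the same prediction as its training domains. The conditional test risk is therefore at least $Z/(1.1N)$. Removing the conditioning on the meta-data,
$$
\min\{R,\mathbb ER_{\rm in}\}\ge\frac{\sigma^2GK}{44N}\ge\sigma^2e^{-C/\lambda}.
$$
Finally, the constant relation has $D\le\|W\|_F^2=N/(N-1)\le2$, so $Q(1)\le2\sigma^2/N$. ∎

## B Limitations

The analysis uses frozen features, squared loss, a shared Gram matrix, nonnegative relations and exact minimization. For heads in $\mathbb R^d$, the objective is a sum over coordinates. Theorem 4.1 and Lemma A.3 then apply to each coordinate, and with isotropic Gaussian noise the proof of (4) applies to $W\otimes I_d$.

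Unseen domains are drawn from the same population as training domains, so we do not address extrapolation beyond that population. The remainder in Theorem 4.1 does not shrink with $\sigma$. Theorem 4.4 requires a common noise variance, and we do not claim that the exponent $1/5$ in (5) is optimal.

Theorems 4.4 and 4.5 determine the order of the exponent in the leak, but their constants are far apart. They do not predict the size of the leak on a particular benchmark.
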